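# Committing to cloud bids one stride at a time: a tight prophet inequality for convex user functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimizers for multi-cloud data flows assume that the delay-cost bids for all stages are known before the first stage runs. We ask how much user satisfaction is lost when the bids for a stage appear only as that stage is about to start. We assume that different stages receive independent bids from known distributions and that the user's budget function is bounded and convex. The loss of a plan is its price plus the part of the budget forfeited through delay. Our contributions are (i) an online algorithm whose expected loss is at most $2/(2-e^{-\gamma})\approx1.3903$ times that of a clairvoyant optimizer, where $\gamma$ is Euler's constant; (ii) a proof that this factor is optimal for every non-constant budget function of this kind, even with linear bids; and (iii) an example showing that no finite factor exists for a non-convex budget function, namely a deadline. Without independence, the optimal factor is the classical $e/(e-1)\approx1.582$ of ski rental.

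**Categories and Subject Descriptors**

H.2.4 [**Database Management**]: Systems

## 1. INTRODUCTION

An analysis flow can be cut into consecutive stages, called *strides*, and each stride can be bought from a different cloud. Elasticity lets a provider offer a whole curve of delay-cost combinations. The user declares a function $u(d)$, the most she will pay for a result delivered after time $d$. A broker then picks one point per stride to maximize her *satisfaction* $u(d)-c$, where $d$ and $c$ are the total delay and cost. Tsamoura, Gounaris and Tsichlas [14] introduced this continuous version of the Mariposa model [13, 11] and solved it exactly for convex $u$.

Their algorithm needs every bid in advance. However, prices and spare capacity fluctuate, so a provider may be unwilling to quote for a stride that starts hours later. The broker must then commit early, and it can regret doing so. Money spent on speeding up the first strides is wasted if a later stride turns out to be affordable only at a crawl. We determine exactly what this lack of foresight can cost.

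The question contains the ski rental problem, and the techniques for that problem give the factor $e/(e-1)$. We show that independence between strides lowers the factor, and that the answer is governed by

$$\kappa=e^{-\gamma}/2=0.2807\ldots$$

For every bounded convex $u$ and independent bids with known distributions, our algorithm gives up at most $\kappa\,(u(0)-u(\infty))$ in expected satisfaction. Its expected loss is within a factor $1/(1-\kappa)$ of the clairvoyant optimum. The shapes of the bids and the numbers of strides and providers are unrestricted. Neither constant can be improved for any non-constant such $u$. To our knowledge, these bounds are new even for a single rent-or-buy decision with independent rents.

Sec. 2 collects background and Sec. 3 defines the problem. Secs. 4 and 5 treat convex and non-convex user functions. Sec. 6 proves the matching lower bounds and shows that the gap shrinks when no single stride is important. Related work and conclusions follow in Secs. 7 and 8.

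## 2. BACKGROUND

For convex $u$, some optimal plan is a vertex of the convex Pareto curve [11, 14]. Such a plan comes from one *exchange rate* $\lambda$ between time and money: every stride takes a point minimizing $c+\lambda d$. The CBCU algorithm of [14] sweeps through all relevant rates and keeps the best plan. Our algorithm also buys at an exchange rate, but lowers the rate as bids arrive.

The analysis uses the Dickman distribution; the following facts are standard [1]. Take a Poisson process on $(0,1]$ with intensity $dx/x$, and let $D(a,b]$ be the sum of its points in $(a,b]$. Sums over disjoint intervals are independent, and

$$\mathbb E\,D(a,b]=b-a,\qquad \Pr[D(a,b]=0]=a/b. \tag{1}$$

Write $D_y=D(y,1]$ and let $F_y$ be its distribution function. The Mecke formula $\mathbb E[D_yf(D_y)]=\int_y^1\mathbb E f(D_y+x)\,dx$ gives

$$F_y(s)=y\ \ (0\le s\le y),\qquad F_y(s)=y+\int_y^s\frac{F_y(r-y)}{r}\,dr\ \ (y\le s\le1). \tag{2}$$

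For $y=0$, this says that $F_0(s)$ is proportional to $s$ on $[0,1]$. The Laplace transform

$$\mathbb E\,e^{-\theta D_0}=\exp\Big(-\int_0^1\frac{1-e^{-\theta x}}{x}\,dx\Big) \tag{3}$$

is asymptotic to $e^{-\gamma}/\theta$ as $\theta\to\infty$, so the constant of proportionality is $e^{-\gamma}$. Therefore

$$\mathbb E(1-D_0)^+=\int_0^1F_0(s)\,ds=\kappa. \tag{4}$$

The only numerical fact needed for the main theorem is $1/4<\kappa<2/7$.

## 3. PROBLEM FORMULATION

The flow has $N$ strides (see Table 1). The *offer* $O_i$ for stride $i$ is a random non-empty compact set of pairs $(d,c)\in[0,\infty)^2$, such as the union of the providers' bid curves. Its smallest cost has finite expectation. Unless stated otherwise, $O_1,\dots,O_N$ are independent and their distributions are known. Bids within one stride may be correlated in any way.

An *online broker* sees $O_i$ and must accept a point $(d_i,c_i)\in O_i$ before seeing $O_{i+1}$. As in [14], all strides must be run, delays and costs add up, and shipping data between strides is free.

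The user function $u$ is bounded and non-increasing on $[0,\infty)$. Put $g(d)=u(0)-u(d)$ and $B=u(0)-u(\infty)$. The *loss* of a plan is

$$\sum_i c_i+g\Big(\sum_i d_i\Big),$$

which equals $u(0)$ minus its satisfaction. Let $L$ be the expected loss of a given online broker, and $L^\star$ the expected loss of the best plan in hindsight. Then $L-L^\star$ is the expected satisfaction given up. We bound both this difference and the ratio $L/L^\star$.

**Table 1: Notation**

| Symbol | Description |
|---|---|
| $O_i$ | Points offered for stride $i$ |
| $g(d)$ | Budget forfeited at delay $d$ |
| $B$ | Total drop of $u$ |
| $\lambda(t)$ | Exchange rate at level $t\in[0,B]$ |
| $h_i(t)$ | Best value of $c+\lambda(t)d$ in $O_i$ |
| $L$, $L^\star$ | Expected online and clairvoyant loss |
| $\kappa$ | $e^{-\gamma}/2$ |

## 4. CONVEX USER FUNCTIONS

Let $u$ be convex, so that $g$ is concave. For a *level* $t\in[0,B]$, define

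$$\lambda(t)=\sup_{d>0}\frac{(g(d)-t)^+}{d},\qquad h_i(t)=\min_{(d,c)\in O_i}\big(c+\lambda(t)d\big),$$

with the convention $\infty\cdot0=0$. A broker at level $t$ has written off $t$ units of the budget and values time at rate $\lambda(t)$. Both functions are non-increasing and lower semicontinuous, so the minima below are attained. Since $\lambda(B)=0$, the value $h_i(B)$ is the smallest cost in $O_i$.

We call our algorithm OBCU (Online Bid-Convex User function). It is shown in Fig. 1.

> **Inputs:** the function $u$ and the distributions of the offers.
>
> 1. Set $W_{N+1}(t)=t$.
> 2. For $i=N,\dots,1$, set $R_i(t)=\min_{s\in[t,B]}\big(h_i(s)+W_{i+1}(s)\big)$ and $W_i(t)=\mathbb E\,R_i(t)$.
> 3. Start the flow at level $t_0=0$.
> 4. When $O_i$ arrives, let $t_i$ be the smallest $s$ attaining $R_i(t_{i-1})$, and accept a point of $O_i$ that minimizes $c+\lambda(t_i)d$.

**Figure 1: The OBCU algorithm.** The $W_i$ are deterministic, and $R_i$ depends only on $O_i$.

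THEOREM 1. *For every bounded, non-increasing, convex $u$ and all independent offers, OBCU satisfies*

$$L\le\frac{L^\star}{1-\kappa}\qquad\text{and}\qquad L-L^\star\le\kappa B .$$

The proof uses three lemmas. The first expresses both losses through levels. The other two bound the loss at a single level.

LEMMA 1. *The best plan in hindsight has loss $\min_t\big(t+\sum_ih_i(t)\big)$. A plan that buys stride $i$ at rate $\lambda(t_i)$, where $t_1\le\dots\le t_N$, has loss at most $t_N+\sum_ih_i(t_i)$. For OBCU, $L\le W_1(0)$.*

PROOF. By definition, $g(d)\le t+\lambda(t)d$ for all $t$ and $d$. For $d>0$, equality holds when $t$ is the intercept of a supporting line of $g$ at $d$. For $d=0$, it holds at $t=0$. Hence $g(d)=\min_t(t+\lambda(t)d)$, and exchanging this minimum with the minimum over plans proves the first claim.

For the second claim, use

$$g\Big(\sum_i d_i\Big)\le t_N+\lambda(t_N)\sum_i d_i\le t_N+\sum_i\lambda(t_i)d_i .$$

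Finally, in OBCU the level $t_{i-1}$ is independent of $O_i$, so $\mathbb E[h_i(t_i)+W_{i+1}(t_i)]=\mathbb E\,W_i(t_{i-1})$. Summing over $i$ gives $\mathbb E[t_N+\sum_i h_i(t_i)]=W_1(0)$. □

Call independent random variables $X_1,\dots,X_N$ a *ladder with base $y$* if there are numbers $0\le y=y_1\le\dots\le y_{N+1}=1$ such that

$$0\le X_i\le y_{i+1},\qquad \mathbb E X_i=y_{i+1}-y_i. \tag{5}$$

LEMMA 2. *The sum $S$ of a ladder with base $y$ satisfies $\mathbb E(1-S)^+\le\mathbb E(1-D_y)^+$.*

PROOF. Fix $i$, and put $a=y_i$, $b=y_{i+1}$ and $Z=D(a,b]$. We claim that $\mathbb E\varphi(X_i)\le\mathbb E\varphi(Z)$ for every convex $\varphi$. If $a=b$, both variables vanish. Otherwise, bounding $\varphi$ by its chord over $[0,b]$ gives

$$\mathbb E\varphi(X_i)\le\frac ab\,\varphi(0)+\Big(1-\frac ab\Big)\varphi(b).$$

By (1), $\Pr[Z=0]=a/b$ and $\mathbb E[Z\mid Z>0]=b$. Jensen's inequality, applied conditionally on $Z>0$, shows that the right-hand side is at most $\mathbb E\varphi(Z)$.

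Take the Poisson process independent of the ladder, and replace each $X_i$ in turn by $D(y_i,y_{i+1}]$. Conditioning on the other summands and applying the claim shows that no replacement decreases $\mathbb E(1-S)^+$. The final sum is $D_y$. □

LEMMA 3. *The sum $S$ of a ladder with base $y$ satisfies $\mathbb E\min(1,S)\ge(1-\kappa)(1-y)$.*

PROOF. Let $z(y)=\mathbb E(1-D_y)^+=\int_0^1F_y(s)\,ds$. By Lemma 2, it suffices to show that $z(y)\le\kappa+(1-\kappa)y$. For $y=0$ this is (4). For $y>0$, Eq. (2) gives

$$F_y(s)=y\big(1+\ln(s/y)\big)\qquad\text{for } y\le s\le\min(2y,1). \tag{6}$$

Suppose that $y\ge1/2$. Then (6) implies $F_y(s)\le s$ on $[y,1]$, so

$$z(y)\le y+\frac{(1-y)^2}{2}\le y+\frac{1-y}{4}\le y+\kappa(1-y),$$

as required.

Suppose now that $0<y<1/2$. We first show that

$$F_y(s)\le\tfrac47(s+y)\qquad\text{for } y\le s\le1. \tag{7}$$

The maximum of $1+\ln x-\frac47(x+1)$ is $\ln\frac74-\frac47<0$, so (6) gives (7) on $[y,2y]$. For larger $s$, if (7) holds at $s-y$, then $F_y'(s)=F_y(s-y)/s\le\frac47$. Thus (7) follows by induction over intervals of length $y$.

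We have $D_0=D_y+D(0,y]$, where the second term is independent of the first and has mean $y$. By Jensen's inequality and (7),

$$\begin{aligned}
z(y)-\kappa&=\mathbb E\min\big((1-D_y)^+,\,D(0,y]\big)\le\mathbb E\min\big((1-D_y)^+,\,y\big)\\
&=\int_{1-y}^1F_y(s)\,ds\le\tfrac47\,y\Big(1+\frac y2\Big)\le\tfrac57\,y .
\end{aligned}$$

Since $\frac57<1-\kappa$, the lemma follows. □

PROOF OF THEOREM 1. We show that the derivatives of the functions in Fig. 1 form a ladder at almost every level. We then integrate Lemma 3 over the levels.

Assume that $W_{i+1}$ is non-decreasing. For $t<t'$ we claim that

$$0\le R_i(t')-R_i(t)\le W_{i+1}(t')-W_{i+1}(t). \tag{8}$$

The left inequality holds because $R_i(t')$ is a minimum over a smaller set. For the right one, let $s$ attain $R_i(t)$. If $s\ge t'$, then $R_i(t')=R_i(t)$. Otherwise $h_i(t')\le h_i(s)$ and $W_{i+1}(s)\ge W_{i+1}(t)$, so

$$R_i(t')\le h_i(t')+W_{i+1}(t')\le R_i(t)+W_{i+1}(t')-W_{i+1}(t).$$

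By backward induction, (8) holds for all $i$, and every $R_i$ and $W_i$ is non-decreasing and 1-Lipschitz.

Define

$$A_i(t)=R_i(t)-W_{i+1}(t)-h_i(B),\qquad X_i(t)=-A_i'(t),\qquad y_i(t)=W_i'(t).$$

By Fubini's theorem, for almost every $t$ these derivatives exist almost surely. Fix such a $t$. Eq. (8) gives $0\le X_i(t)\le y_{i+1}(t)$, and bounded convergence gives $\mathbb EX_i(t)=y_{i+1}(t)-y_i(t)$. Also $y_{N+1}(t)=1$, and $X_i(t)$ depends only on $O_i$. Hence $X_1(t),\dots,X_N(t)$ is a ladder with base $y_1(t)$. Let $S(t)$ be its sum, and put

$$\beta=\sum_i\mathbb E\,h_i(B),\qquad V=\int_0^B(1-y_1(t))\,dt\le B .$$

Consider the online loss first. Since $A_i(B)=0$, we have $A_i(t)=\int_t^BX_i(s)\,ds$. By Lemma 1,

$$L\le W_1(0)=\sum_i\big(W_i(0)-W_{i+1}(0)\big)=\beta+\sum_i\mathbb EA_i(0)=\beta+V. \tag{9}$$

For the clairvoyant loss, taking $s=t$ in the definition of $R_i(t)$ shows that $h_i(t)\ge h_i(B)+A_i(t)$. By Lemma 1 again,

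$$L^\star\ge\beta+\mathbb E\min_t\Big(t+\sum_iA_i(t)\Big). \tag{10}$$

For every $t$,

$$t+\sum_iA_i(t)=\int_0^t1\,ds+\int_t^BS(s)\,ds\ge\int_0^B\min(1,S(s))\,ds .$$

Lemma 3 therefore yields

$$L^\star\ge\beta+(1-\kappa)V. \tag{11}$$

Both claims follow from (9) and (11), because $\beta\ge0$ and $V\le B$. □

COROLLARY 1. *Let $u$ also be continuous and piecewise linear, with $K$ pieces. Let each offer have finitely many scenarios of piecewise linear bids, with $n$ segment endpoints over all strides and scenarios. Then OBCU needs $O(Kn)$ arithmetic operations.*

PROOF. Let $0=b_1<\dots<b_K=B$ be the intercepts of the pieces of $g$. On $[b_k,b_{k+1}]$ the rate $\lambda$ is linear, so $h_i$ is concave. If $W_{i+1}$ is concave on that interval, then so is

$$R_i(t)=\min\big(h_i(t)+W_{i+1}(t),\,R_i(b_{k+1})\big),$$

and hence so is $W_i$. By induction, the algorithm visits only the levels $b_k$. For each scenario, the values $h_i(b_k)$ come from scanning its endpoints, and the values $R_i(b_k)$ are suffix minima. □

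## 5. NON-CONVEX USER FUNCTIONS

Offline, giving up convexity makes the problem NP-hard [11]. Online, it can rule out every multiplicative guarantee, regardless of running time.

THEOREM 2. *Let $u(d)=1$ for $d\le1$ and $u(d)=0$ otherwise. For every $\epsilon\in(0,1]$, there is a flow with two independent strides and linear bids on which $L^\star=\epsilon^2/2$, while every online broker has $L\ge\epsilon$.*

PROOF. The first bid is $\epsilon(1-d)$ for $d\in[0,1]$. The second stride is free at every delay in $[\xi,1]$. Here $\xi=0$ with probability $1-\epsilon$, and otherwise $\xi$ is uniform on $[0,1]$.

A broker that accepts $d_1=1-s$ pays $\epsilon s$ and misses the deadline with probability at least $\epsilon(1-s)$. Its expected loss is at least $\epsilon$. In hindsight the best choice is $s=\xi$, with expected loss $\epsilon\,\mathbb E\xi=\epsilon^2/2$. □

The ratio is unbounded as $\epsilon\to0$. For $\epsilon=1$ the gap is at least $B/2$, so the additive bound of Theorem 1 fails as well.

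*Subadditive functions.* A guarantee survives if $g(d+d')\le g(d)+g(d')$ for all $d,d'$. An example is a stepwise budget that drops by a fixed amount for every started hour until it reaches zero. Put $\hat g(0)=0$ and $\hat g(x)=\inf_{d>0}(1+x/d)\,g(d)$ for $x>0$. This function is concave and non-decreasing. It satisfies $g\le\hat g\le2g$, because $g(x)\le\lceil x/d\rceil g(d)$ and we may take $d=x$. Running OBCU on $\hat g$ therefore gives $L\le2L^\star/(1-\kappa)$.

## 6. EVALUATION

Our evaluation is analytical. We first compare OBCU with all online brokers, including randomized ones.

THEOREM 3. *Let $u$ be bounded, non-increasing, convex and not constant, and let $\epsilon>0$. There is a flow with one provider and independent linear bids on which every online broker has*

$$L\ge\Big(\frac1{1-\kappa}-\epsilon\Big)L^\star\qquad\text{and}\qquad L-L^\star\ge(\kappa-\epsilon)B .$$

PROOF. Choose $T$ with $G=g(T)>0$, and take any ladder $X_1,\dots,X_N$ with base $0$ and sum $S$. The bid for stride $i$ is $GX_i(1-d/T)$ for $d\in[0,T]$. In hindsight we can run all strides at delay $0$ or all at delay $T$, so

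$$L^\star\le B\,\mathbb E\min(1,S).$$

For an online broker, put $r_i=\big(1-(d_1+\dots+d_i)/T\big)^+$, with $r_0=1$. Concavity and monotonicity give $g(d)\ge G\min(1,d/T)$. Also $1-d_i/T\ge r_i$. The broker's loss is therefore at least

$$G\Big(1-r_N+\sum_iX_ir_i\Big). \tag{12}$$

We have $r_i\le r_{i-1}$, and $r_{i-1}$ is independent of $X_i$. Hence (5) gives

$$\mathbb E[(y_{i+1}-X_i)\,r_i]\le\mathbb E[(y_{i+1}-X_i)\,r_{i-1}]=y_i\,\mathbb E\,r_{i-1}.$$

Summing over $i$, with $y_1=0$ and $y_{N+1}=1$, we get $\mathbb E[r_N-\sum_iX_ir_i]\le0$. Thus $L\ge G$.

Now let $X_i=i/N$ with probability $1/i$, and $X_i=0$ otherwise. This is a ladder with $y_{i+1}=i/N$, and

$$\mathbb E\,e^{-\theta S}=\prod_{i=1}^N\Big(1-\frac{1-e^{-\theta i/N}}{i}\Big).$$

Each subtracted term is at most $\theta/N$, and together they form a Riemann sum for the integral in (3). So $S$ converges in distribution to $D_0$, a known limit [1], and $\mathbb E\min(1,S)\to1-\kappa$. Taking $N$ and $T$ large, so that $G$ approaches $B$, proves both claims. □

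In these instances, late strides are rarely expensive, but one of them can ruin the plan. OBCU does better when no stride has that power.

THEOREM 4. *In the setting of Theorem 1, suppose that every stride could be run on its own with loss at most $C$; that is, $\min_{(d,c)\in O_i}(c+g(d))\le C$ almost surely. Then OBCU satisfies $L\le L^\star+2.4\sqrt{CL^\star}$.*

PROOF. We keep the notation from the proof of Theorem 1. Since $W_{i+1}$ is 1-Lipschitz, $0\le A_i(0)\le\min_s(h_i(s)+s)\le C$. For every $t$,

$$t+\sum_i\mathbb EA_i(t)=t+\int_t^B(1-y_1(s))\,ds\ge V .$$

Let $\xi_1,\dots,\xi_N$ be standard Gaussians, independent of each other and of the offers. By (9), (10) and Gaussian symmetrization [15],

$$L-L^\star\le\mathbb E\sup_t\sum_i\big(\mathbb EA_i(t)-A_i(t)\big)\le\sqrt{2\pi}\;\mathbb E\sup_t\sum_i\xi_iA_i(t).$$

Condition on the offers, and put $\tau(t)=\sum_iA_i(t)^2$. All $A_i$ are non-negative and non-increasing, so

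$$\sum_i(A_i(s)-A_i(t))^2\le|\tau(s)-\tau(t)|.$$

The Sudakov–Fernique inequality [15] states that, of two centered Gaussian processes, the one with larger increment variances has the larger expected supremum. Comparing with Brownian motion at time $\tau(t)$ bounds the conditional expected supremum by $\sqrt{2\tau(0)/\pi}$.

Finally, $\mathbb E\tau(0)\le C\sum_i\mathbb EA_i(0)=CV$. Hence $L-L^\star\le2\sqrt{CV}$, and (11) gives $V\le L^\star/(1-\kappa)$. □

The square root cannot be improved. Take $u(d)=(1-d)^+$, $T=1$ and an even $m$ in the construction of Theorem 3. Use $m/2$ strides with $X_i=1/m$, followed by $m$ strides in which $X_i$ is $0$ or $1/m$ with equal probability. Then $C=1/m$ and $L^\star\le1$, and every broker has $L-L^\star\ge\mathbb E(1-S)^+=\Omega(\sqrt C)$.

*A fixed rate.* The most direct online use of CBCU is to choose one exchange rate in advance. This has unbounded ratio, even for $u(d)=(1-d)^+$. Let the first bid be the segment from $(0,\epsilon)$ to $(1,0)$. With probability $\epsilon$, let the second be the segment from $(0,1/\epsilon)$ to $(2/\epsilon^2,0)$, and otherwise the point $(0,0)$. Then $L^\star\le2\epsilon$. A rate below $\epsilon$ forfeits the whole budget in the first stride. A rate above $\epsilon/2$ pays $1$ in expectation in the second.

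*Correlated bids.* For comparison, we record what the standard randomized method [12, 7] gives without independence. Draw $\theta\in[0,1]$ with density $e^\theta/(e-1)$. Let $t_i$ be the largest minimizer of $\theta t+\sum_{j\le i}h_j(t)$, and let $\Phi_i(\theta)$ be the minimum.

The levels $t_i$ are non-decreasing, $h_i(t_i)\le\Phi_i-\Phi_{i-1}$, and $t_N=\Phi_N'(\theta)$ for almost every $\theta$. By Lemma 1, the expected loss on any sequence of offers is at most

$$\int_0^1\frac{e^\theta}{e-1}\big(\Phi_N+\Phi_N'\big)\,d\theta\le\frac e{e-1}\,\Phi_N(1),$$

and $\Phi_N(1)$ is the optimal loss. Conversely, (12) is the cost of a randomized ski rental strategy that is still renting at step $i$ with probability $r_i$. The lower bound of [8] then shows that $e/(e-1)$ is optimal when arbitrary correlations are allowed.

## 7. RELATED WORK

The bidding model comes from Mariposa [13]. Papadimitriou and Yannakakis [11] analyzed it for point bids, and Tsamoura et al. [14] for continuous bids. In both analyses all bids are known beforehand.

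Algorithmically, the closest work concerns rent-or-buy problems. The factor $e/(e-1)$ is due to Karlin et al. [8]. It was extended to additive multislope ski rental by Lotker et al. [10] and to combinatorial purchase costs by Zhang and Conitzer [16]. Our levels play the role of the slopes in [10]. Fujiwara and Iwama [2] study a rental period of random length, which makes the daily rents correlated. Garg et al. [3] and Gupta et al. [4] use stochastic arrivals to improve the order of growth of competitive ratios for network design and covering. Our result instead identifies an exact constant.

Comparing online and clairvoyant expectations under independence goes back to Krengel and Sucheston [9]. For selecting one of several $[0,1]$-valued variables, Hill and Kertz showed that the largest additive gap is $1/4$ under independence [5] and $1/e$ in general [6]. The first step of Lemma 2, which spreads a variable to the ends of its range, is their dilation technique. The properties of the Dickman distribution that we use are classical [1]. Our additions are the decomposition of the broker's dynamic program into ladders and the identification of the extremal ladder.

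## 8. CONCLUSIONS

For bounded convex user functions and independent bids with known distributions, committing stride by stride raises the expected loss by a factor of at most $2/(2-e^{-\gamma})$. The expected satisfaction falls by at most $e^{-\gamma}/2$ times the total drop of the budget. Both bounds are exact for every non-constant such function, and they are achieved by a broker that only ever lowers its exchange rate.

We leave open the optimal constants for identically distributed strides and for flows with shipping costs. In the latter case, the provider chosen for one stride changes the offer for the next, so our decomposition no longer applies directly.
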